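# A Leverage Limit for Efficient Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient least trimmed squares follows LTS with rounds of outlier rejection and OLS, and is tuned to a pre-specified efficiency. We ask at which fixed designs that efficiency is attained in mean squared error, when the errors are normal and the number of regressors is fixed. Suppose that no leverage exceeds $1/s$, where $s\to\infty$ and $s/n\to0$, and that no large subsample inflates the OLS variance by more than a factor $L$. Let $\tau_1$ be the efficiency of the *initial* estimator. If $s^{-1}\log L$ has a limit above $-\log(1-\tau_1)$, there are designs at which the efficiency tends to zero, for every fixed critical value and any number of steps. The constant is exact for LTS, for one step, and for any fixed number of steps in simple regression. Penalized trimming has the exact limit $-\log(1-\tau_2)$, where $\tau_2$ is the target efficiency. At 50% breakdown and 90% efficiency this is 31 times larger.

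## 1 Introduction

The least trimmed squares (LTS) estimator of Rousseeuw (1984) has a high breakdown point and a low efficiency, so it is usually followed by reweighting. Doornik (2011) proposes a version of this, efficient LTS (ELTS), and derives its asymptotic distribution. After two steps the start has little effect on that distribution, which suggests that breakdown and efficiency can be chosen separately. He checks the efficiency by simulating a ratio of mean squared errors, using normal regressors.

We study how far this separation extends to other regressors. Economic data often contain a short episode in which a regressor lies far outside its usual range. If the model holds throughout, the episode supplies most of the information on one coefficient. LTS may nevertheless fit the other observations and discard the episode, and reweighting need not bring it back. For a sufficiently remote episode of length $s$, we show that LTS discards it with probability $(1-\tau_1)^{s+o(s)}$, where $\tau_1$ is the efficiency of LTS. At 50% breakdown, $1-\tau_1$ is 0.93. We also show that, for LTS, no design with the same maximal leverage has a worse exponent. Together these results locate the point at which the pre-specified efficiency is lost.

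That leverage can harm high-breakdown estimators is an old observation. Morgenthaler (1991) and Stefanski (1991) argue that a few extreme design points can make the finite-sample efficiency very low; see also Coakley, Mili and Cheniae (1994). Davies (1993, §7) shows that there is no inherent conflict between breakdown and efficiency, and Maronna and Yohai (2015) give a remedy for small samples. He and Portnoy (1992) show that reweighting inherits a slow rate of convergence from its start. The effect here is different from these, because every leverage tends to zero and the start converges at the full rate. Limit distributions for LTS are derived by Víšek (2006) and Zuo (2022), but a limit distribution does not determine the mean squared error. We know of no earlier exact condition on the design for the mean squared error of LTS or its reweighted versions.

The model has $n$ observations and $k\ge2$ fixed regressors, the first being an intercept:

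$$y_i=\beta'x_i+\epsilon_i,\qquad \epsilon_i\sim \mathrm{IIN}[0,\sigma^2],\qquad i=1,\dots,n .$$

The number $k$ is fixed, while the design matrix $X$ may change with $n$. Residuals are $r_i(b)=y_i-x_i'b$. For a subsample $S$, $X_S$ holds its regressors and $\mathrm{RSS}(S)$ is its OLS residual sum of squares. With $\phi$ and $\Phi$ the standard normal density and cdf, write

$$p(w)=2\Phi(w)-1,\qquad \tau(w)=\int_{-w}^{w}z^2\phi(z)\,dz=p(w)-2w\phi(w),$$

together with $\rho_w(z)=\min(z^2,w^2)$ and $\psi_w(z)=z\,1\{|z|\le w\}$.

## 2 Efficient least trimmed squares (ELTS)

Fix $0<\alpha_2<\alpha_1\le1/2$. For $l=1,2$ put $c_l=\Phi^{-1}(1-\alpha_l/2)$, $p_l=1-\alpha_l$ and $\tau_l=\tau(c_l)$. The procedure of Doornik (2011, §3.1) is:

**A1.** Set $H=\lceil p_1n\rceil$. Let $S_0$ minimize $\mathrm{RSS}(S)$ over subsamples of size $H$. Let $\hat\beta_0$ be OLS on $S_0$, and $\hat\sigma_0^2=(p_1/\tau_1)\mathrm{RSS}(S_0)/(H-k)$.

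**A2.** For $j=1,2,\dots$ select $S_j=\{i:|r_i(\hat\beta_{j-1})|\le c_2\hat\sigma_{j-1}\}$. Let $\hat\beta_j$ be OLS on $S_j$, and $\hat\sigma_j^2=(p_2/\tau_2)\mathrm{RSS}(S_j)/(|S_j|-k)$.

Then $\hat\beta_0$ is LTS and $\hat\beta_m$ is ELTS($m$). The nominal efficiency is $e_m=1/\int(\psi^{(m)})^2\phi$, where

$$\psi^{(0)}=\psi_{c_1}/\tau_1,\qquad \psi^{(j)}=\{\psi_{c_2}+(p_2-\tau_2)\psi^{(j-1)}\}/p_2. \tag{1}$$

So $e_0=\tau_1$, and $e_m\to\tau_2$ as $m\to\infty$.

### 2.1 Efficiency at a fixed design

Define the relative mean squared error

$$\mathrm{mse}(\hat\beta;X)=\frac{E\,(\hat\beta-\beta)'X'X(\hat\beta-\beta)}{k\sigma^2}. \tag{2}$$

It equals one for OLS. For orthonormalized regressors, its reciprocal is the efficiency criterion of Doornik (2011, eq. 8).

Fix $0<\gamma\le1/2$. Let $\mathcal D(n,s,L)$ be the class of full-rank designs with an intercept for which

$$\max_i\,x_i'(X'X)^{-1}x_i\le1/s,\qquad X'X\le L\,X_S'X_S\ \text{ whenever }|S|\ge\gamma n .$$

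The first condition says that the information in any direction is shared by at least $s$ observations. The second limits the loss of precision from using a subsample. We take $s$ to be an integer and assume, as $n\to\infty$:

$$s\to\infty,\qquad s/n\to0,\qquad s^{-1}\log L\to\theta\in(0,\infty). \tag{3}$$

For example, $L$ could be a power of $n$ with $s$ of order $\log n$. Both may also grow arbitrarily slowly. The critical constants are

$$\theta_1=-\log(1-\tau_1),\qquad\theta_2=-\log(1-\tau_2).$$

## 3 A limit to the efficiency of ELTS

### 3.1 A design with one episode

Let the first $n-s$ rows, the *bulk*, be a polynomial trend $(1,i/n,\dots,(i/n)^{k-1})$. Let the last $s$ rows, the *episode*, all equal $(1,z,0,\dots,0)$ with $z$ large. There is no contamination.

**Theorem 1.** *Assume (3). Then $z$ can be chosen so that this design is in $\mathcal D(n,s,L)$ for large $n$, and*

$$\mathrm{mse}(\hat\beta_m;X)\ge\exp\{(\theta-\theta_1-o(1))\,s\}.$$

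*The bound is uniform in $m\ge0$, and remains true when $m$ depends on the data. If $\theta>\theta_1$, the efficiencies of LTS, ELTS($m$) and fully iterated ELTS therefore tend to zero.*

The exponent does not involve $\alpha_2$. For short episodes the event behind the theorem is quite common.

**Proposition 1.** *In the same design fix $s$ and $m$, and let $n\to\infty$ with $z/\sqrt n\to\infty$. The probability that ELTS($m$) rejects the entire episode is at least $P(\chi^2_1>sc_1^2)-o(1)$.*

At 50% breakdown this bound is 13% for $s=5$ and 3% for $s=10$, whatever the nominal rejection rate $\alpha_2$.

### 3.2 The example is the worst case

**Theorem 2.** *Assume (3), fix $m\ge0$, and let $\gamma\le(2/3)^m/2$. Suppose that $m\le1$ or $k=2$.*

*(a) If $\theta<\theta_1$, then $\mathrm{mse}(\hat\beta_m;X)\to1/e_m$ uniformly over $X\in\mathcal D(n,s,L)$.*

*(b) If $\theta>\theta_1$, then $s^{-1}\log\sup_{X\in\mathcal D(n,s,L)}\mathrm{mse}(\hat\beta_m;X)\to\theta-\theta_1$.*

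*In the remaining case, $m\ge2$ and $k\ge3$, (a) holds with $\theta_1$ replaced by some positive constant.*

In that remaining case Theorem 1 still applies, but we have not shown that its constant is exact.

The proof also shows that $(X'X)^{1/2}(\hat\beta_m-\beta)/\sigma$ converges in distribution to $N_k[0,I_k/e_m]$ for every $\theta$. So Theorem 1 does not contradict the distribution theory for ELTS. The efficiency is lost through rare samples with very large errors.

The constant comes from the identity

$$\int\min\{\phi(z),\phi(c)\}\,dz=1-\tau(c). \tag{4}$$

The integrand is proportional to $\phi(z)\exp\{\rho_c(z)/2\}$, which is flat on $[-c,c]$ and decreases outside. This shape is used twice. It gives an exponential bound on the gain from fitting wrong coefficients, valid at every design. It also describes the episode errors in the samples used to prove Theorem 1.

## 4 Improving the limit

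ELTS is limited by $\theta_1$ because distant candidate fits are compared only at the cutoff $c_1$. The comparison can be made at $c_2$ instead:

**B1.** As A1.

**B2.** Minimize $\mathrm{RSS}(S)+c_2^2\hat\sigma_0^2\,(n-|S|)$ over all $S$ with $|S|\ge H$, and apply OLS to the selected subsample.

We call this penalized LTS (PLTS). The criterion is not new. See Zioutas and Avramidis (2005) for penalized trimming, and Meng, Gómez and Mazumder (2026) for its computation. The use of a preliminary robust scale follows Yohai (1987).

PLTS resists as many outliers as LTS. Suppose that any $k$ rows of $X$ are linearly independent, and replace at most $\min(n-H,H-k)$ observations. Then $\mathrm{RSS}(S_0)$ and $\hat\sigma_0$ stay bounded, and so does the minimum in B2. The selected subsample therefore has bounded residuals. It includes $k$ original observations, so the coefficients stay bounded.

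**Theorem 3.** *Assume (3). For every fixed $k\ge2$ and $\gamma\le1/2$, statements (a) and (b) of Theorem 2 hold for PLTS, with $\tau_2$ in place of $e_m$ and $\theta_2$ in place of $\theta_1$.*

Table 1 gives the constants. Its last column is an asymptotic rate, which ignores factors $e^{o(s)}$.

| Estimator | Breakdown | Nominal efficiency | Limit for $\theta$ | Increase in $s$ per tenfold increase in $L$ |
|---|---|---|---|---|
| ELTS($m$) | 50% | any | 0.074 | 31.1 |
| ELTS($m$) | 30% | any | 0.244 | 9.4 |
| ELTS($m$) | 20% | any | 0.431 | 5.3 |
| PLTS | 50% | 90% | 2.303 | 1.0 |
| PLTS | 50% | 95% | 2.996 | 0.8 |

Table 1: Leverage limits under normality. The ELTS limits are exact if $m\le1$ or $k=2$, and are upper bounds on the admissible $\theta$ otherwise.

## 5 Conclusions

Reweighting removes most of the effect of the LTS start from the asymptotic variance. The start still limits the designs at which that variance describes the mean squared error. Under normality the limit is $-\log(1-\tau_1)$, and neither further iteration nor a larger fixed critical value can raise it. It is attained by the one-step estimator and, in simple regression, by every fixed number of steps, including the recommended ELTS(2). Whether it is attained by two or more steps in multiple regression remains open.

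Selecting the final subsample by a global comparison at the final cutoff raises the limit to $-\log(1-\tau_2)$. This costs a second combinatorial search. It keeps the breakdown point, the two tuning constants, and a final model estimated by OLS.

## A Appendix

### A.1 Preliminaries

By equivariance take $\beta=0$ and $\sigma=1$, and write $b_j=\hat\beta_j$ and $G_j=X_{S_j}'X_{S_j}$. Positive constants $a,C$ may change from line to line. They do not depend on $n,s,L,X$, or on the level $R$ used below. Put $\bar w=c_2+1$ and

$$Q_w(b)=\sum_i\rho_w(r_i(b)),\qquad N(b)=\sum_i\min\{(x_i'b)^2,1\}.$$

If $X'X=I_k$ and $|x_i|^2\le h$ for all $i$, then $(x_i'b)^2\le h|b|^2$, so

$$\min(|b|^2,1/h)\le N(b)\le|b|^2. \tag{5}$$

Let $w(b)$ be the $H$th smallest absolute residual, and $q(b)$ the sum of the $H$ smallest squared residuals. Then $q(b)\ge Q_w(b)-(n-H)w^2$ for all $w$, with equality at $w(b)$. Hence

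$$Q_{w(0)}(b)-Q_{w(0)}(0)\le q(b)-q(0)\le Q_{w(b)}(b)-Q_{w(b)}(0). \tag{6}$$

Since $b_0$ minimizes $q$ and is OLS on $S_0$,

$$q(b)\le q(0)+(b-b_0)'G_0(b-b_0). \tag{7}$$

Write $w_0=w(b_0)$, and $w_j=c_2\hat\sigma_{j-1}$ for $j\ge1$. Almost surely $S_0=\{i:|r_i(b_0)|\le w_0\}$, so the normal equations are

$$\sum_ix_i\psi_{w_0}(r_i(b_0))=0,\qquad G_j(b_j-b_{j-1})=\sum_ix_i\psi_{w_j}(r_i(b_{j-1})). \tag{8}$$

We use one result from empirical process theory. Let $f_1,\dots,f_n$ be independent random functions of a parameter of bounded dimension, with $|f_i|\le F_i$. Suppose that each inequality $f_i>y$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree in the parameter. This holds in every application below, and it bounds the pseudo-dimension (Goldberg and Jerrum, 1995). By Pollard (1990, Theorems 2.2 and 3.5, Corollary 4.10), $Z=\sup|\sum_i(f_i-Ef_i)|$ then satisfies

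$$Ee^{\lambda Z}\le C\prod_iE\exp(C\lambda^2F_i^2)\quad\text{for all }\lambda>0. \tag{9}$$

For non-random $F_i$ this gives $P(Z>y)\le C\exp(-ay^2/\sum_iF_i^2)$.

**Lemma 1.** *Let $s\ge1$, $s/n\to0$ and $\nu=(ns)^{1/2}$. For every design there is an event $\Omega$, with $P(\Omega^c)\le Ce^{-a\nu}$, on which the following hold.*

*(a) Uniformly in $w\le\bar w$ and in $b$ with $N(b)=O(\nu)$, the fraction of residuals with $|r_i(b)|\le w$ is $p(w)+o(1)$. In particular $w(b)=c_1+o(1)$.*

*(b) $w_1=c_2+o(1)$.*

*(c) Let $j\ge1$ and $c_2/2\le w_j\le\bar w$. If $N(b_{j-1})$ and $|X_{S_j}(b_j-b_{j-1})|^2$ are $O(\nu)$, then $w_{j+1}=V(w_j)+o(1)$, where $V(w)^2=c_2^2\,p_2\tau(w)/\{\tau_2p(w)\}$.*

*Proof.* Let $\Omega$ be the event that $\sum_i1\{|r_i(b)|\le w\}$ and $\sum_i\psi_w^2(r_i(b))$ are within $n(s/n)^{1/4}$ of their means for all $b$ and all $w\le\bar w$. The probability bound follows from (9). The mean of each term is an even function of $x_i'b$, bounded and with bounded second derivative. So the two means are within $CN(b)$ of $np(w)$ and $n\tau(w)$. This gives (a). It also gives (c), because

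$$\mathrm{RSS}(S_j)=\sum_i\psi_{w_j}^2(r_i(b_{j-1}))-|X_{S_j}(b_j-b_{j-1})|^2.$$

For (b), $EQ_{c_1}(b)\ge EQ_{c_1}(0)$ by symmetry and unimodality. Hence on $\Omega$, for all $b$,

$$q(b)\ge Q_{c_1}(b)-(n-H)c_1^2\ge n\tau_1-o(n).$$

Also $q(0)=n\tau_1+o(n)$, so $\hat\sigma_0=1+o(1)$. ∎

The next lemma is a quantitative form of the expansion in Johansen and Nielsen (2009).

**Lemma 2.** *Let $\sum_ix_ix_i'=I_k$, $|x_i|^2\le h$, $c\in\{c_1,c_2\}$ and $\xi(c)=\sum_ix_i\psi_c(\epsilon_i)$. For small $\omega$, uniformly over $h^{1/2}|b|\le\omega$ and $|w-c|\le\omega$,*

$$\Big|\sum_ix_i\psi_w(r_i(b))-\xi(c)+\tau(c)b\Big|\le C\omega|b|+Z_1,$$

$$\Big\|\sum_ix_ix_i'1\{|r_i(b)|\le w\}-p(c)I_k\Big\|\le C\omega+Z_2.$$

*Here $Ee^{\lambda Z_1}\le Ce^{C\lambda^2\omega}$ when $\lambda^2h\le1$, and $P(Z_2>y)\le Ce^{-ay^2/h}$.*

*Proof.* The terms $C\omega|b|$ and $C\omega$ bound the means, since $E\psi_w(\epsilon-u)=-\tau(w)u+O(|u|^3)$ and $P(|\epsilon-u|\le w)=p(w)+O(u^2)$. For $Z_1$ apply (9) to each coordinate, with

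$$F_i=|x_i|\big(\omega+C\,1\{||\epsilon_i|-c|\le2\omega\}\big).$$

Then $\lambda^2F_i^2\le C$ and $\sum_iEF_i^2\le C\omega$. For $Z_2$ take $F_i=|x_i|^2$, so that $\sum_iF_i^2\le kh$. ∎

### A.2 An exponential bound for every design

Fix $c\in\{c_1,c_2\}$ and $0<t<1/2$, and define

$$\kappa(u)=E\exp\big[t\{\rho_c(\epsilon)-\rho_c(\epsilon-u)\}\big],\qquad\Lambda(b)=-\sum_i\log\kappa(x_i'b).$$

**Lemma 3.** *We have $-\log\kappa(u)\ge a\min(u^2,1)$, with $a$ depending on $t$ and $c$. Hence $\Lambda(b)\ge aN(b)$. Moreover, $\kappa(\infty)\to1-\tau(c)$ as $t\uparrow1/2$.*

*Proof.* We use the one-dimensional argument of Anderson (1955). The function $g=\phi\,e^{t\rho_c}$ is even and strictly decreasing in $|z|$. Also

$$e^{-t\rho_c(z)}=e^{-tc^2}+\int_0^c1\{|z|\le r\}\,2tre^{-tr^2}dr.$$

Writing $g_r(u)=\int_{u-r}^{u+r}g$, we obtain

$$1-\kappa(u)=\int_0^c\{g_r(0)-g_r(u)\}\,2tre^{-tr^2}dr.$$

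Each $g_r$ is strictly decreasing in $|u|$, and $g_r''(0)=2g'(r)<0$ for $0<r<c$. So $\kappa$ is strictly decreasing in $|u|$, and $\liminf_{u\to0}\{1-\kappa(u)\}/u^2>0$ by Fatou's lemma. This proves the first claim. Finally $\kappa(\infty)=e^{-tc^2}\int g$, which tends to the integral in (4). ∎

The next proof combines an exponential bound with a covering argument, in the manner of Ibragimov and Has'minskii (1981). The covering must have a size that depends on neither $n$ nor $X$.

**Lemma 4.** *Let $0<\delta<1/3$. There is $\eta>0$ such that the following hold for every $n$, every $X$ and every $R\ge1$.*

*(a) Outside an event of probability at most $Ce^{-(1-3\delta)R}$,*

$$Q_w(b)-Q_w(0)>\delta\Lambda(b)\quad\text{whenever }\Lambda(b)\ge R\text{ and }|w-c|\le\eta.$$

*(b) Outside an event of probability at most $Ce^{-R}$, whenever $N(b)\le R$ and $w\le\bar w$,*

$$|Q_w(b)-Q_w(0)|\le CR,\qquad\sum_i(x_i'b)^21\{|r_i(b)|\le\bar w\}\le CR.$$

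*Proof.* Write $u_i=x_i'b$.

*Step 1: removing the extreme rows.* Let $J\ge1$ be an integer. From the rows of $X$ remove a basis of their span that has maximal volume. Repeat with the remaining rows until $J+1$ bases have been removed, or no rows are left. Let $\mathcal P$ index the removed rows, so $|\mathcal P|\le k(J+1)$. By Cramer's rule, any other row is a combination of each basis with coefficients in $[-1,1]$.

If $N(b)\le J$, at most $J$ rows have $|u_i|>1$, so one basis contains none of them. Hence $|u_i|\le k$ outside $\mathcal P$, and

$$\sum_{i\notin\mathcal P}u_i^2\le k^2J. \tag{10}$$

The vectors $(u_i)_{i\notin\mathcal P}$ lie in a subspace of dimension at most $k$. Let $\pi_i$ be the diagonal of the projection on it. Then $\sum\pi_i\le k$, and any vector $d$ in the subspace has $|d_i|\le\pi_i^{1/2}|d|$.

*Step 2: proof of (b).* Take $J=\lceil R\rceil$. The rows in $\mathcal P$ contribute at most $CR$ to $|Q_w(b)-Q_w(0)|$. By (10), the contribution of the other rows has mean at most $CR$ and envelopes $C(R\pi_i)^{1/2}$, so (9) gives the first bound. The second sum is at most $k^2J+\sum_{\mathcal P}(|\epsilon_i|+\bar w)^2$, and a chi-squared tail bound applies.

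*Step 3: cells.* For (a), consider the shell $R\le\Lambda(b)<R+1$. By Lemma 3, Step 1 applies to it with $J\le CR$. Let $1/\eta$ be a large integer. Cut the ball (10) into pieces of diameter at most $\eta$. Cut further by the hyperplanes $x_i'b=l\eta$, for $i\in\mathcal P$ and integers $|l|\le\eta^{-2}$. This divides the shell into at most $C_\eta R^{2k}$ cells.

Fix $b^\circ$ in a cell, and write $u_i^\circ=x_i'b^\circ$. For any $b$ in that cell:

- if $i\notin\mathcal P$, then $|u_i-u_i^\circ|\le\eta\pi_i^{1/2}$;
- if $i\in\mathcal P$, then $|u_i-u_i^\circ|\le\eta$, or both $|u_i|$ and $|u_i^\circ|$ are at least $1/\eta$.

*Step 4: variation within a cell.* Put $D_i(u,w)=\rho_w(\epsilon_i)-\rho_w(\epsilon_i-u)$ and

$$f_i=\{D_i(u_i,w)-D_i(u_i^\circ,w)\}+\{D_i(u_i^\circ,w)-D_i(u_i^\circ,c)\}.$$

Constants in this step do not depend on $\eta$. The first bracket is bounded in absolute value by $C|u_i-u_i^\circ|$. When both values are large it is bounded by $C\,1\{|\epsilon_i|\ge1/\eta-\bar w\}$.

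For the second bracket, $\partial D_i/\partial w=2w[1\{|\epsilon_i|>w\}-1\{|\epsilon_i-u|>w\}]$. So it is bounded by

$$C\min(|u_i^\circ|,\eta)\,1\{||\epsilon_i|-c|\le\eta+|u_i^\circ|\},$$

whose second moment is at most $C\eta\min\{(u_i^\circ)^2,1\}$. Thus the $f_i$ have envelopes $F_i\le C$ with $\sum_iEF_i^2\le C\eta R$.

The mean $ED_i(u,w)$ is smooth and even in $u$. Its derivatives in $u$ and $w$ are bounded by $C\min(|u|,1)$ and $C\min(u^2,1)$ respectively. Using (10) and Cauchy–Schwarz outside $\mathcal P$, we get $|\sum_iEf_i|\le C\eta R$.

Apply (9) with $\lambda=2/\delta$. Since the envelopes are bounded, $Ee^{\lambda Z}\le C\exp(C_\delta\eta R)$. For small enough $\eta$, therefore,

$$P\Big(\sup\Big|\sum_if_i\Big|>2\delta R\Big)\le Ce^{-R}.$$

*Step 5: summation.* Outside this event, a failure of (a) in the cell implies $\sum_iD_i(u_i^\circ,c)\ge-4\delta R$. By Markov's inequality that has probability at most $e^{4t\delta R-\Lambda(b^\circ)}\le e^{-(1-2\delta)R}$. Summing over the cells, and then over the shells $R,R+1,\dots$, proves (a). ∎

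### A.3 Proofs of Theorem 1 and Proposition 1

*The design.* Transform the regressors so that the bulk has moment matrix $I_k$. Its rows then satisfy $|x_i|^2\le C/n$.

Any $\gamma n/2$ bulk rows have moment matrix at least $a_0I_k$, for a constant $a_0>0$. Indeed, a polynomial of degree below $k$ with a unit coefficient vector is below a small enough constant in absolute value only on at most $k$ subintervals of $[0,1]$, of total length below $\gamma/4$.

Write the episode row as $\ell v$ with $|v|=1$, so that $X'X=I_k+s\ell^2vv'$. Choose $z$ such that $1+s\ell^2=a_0L$. The episode leverages are below $1/s$ and the others are $O(1/n)$, so $X\in\mathcal D(n,s,L)$ for large $n$. By (3), $\ell$ grows exponentially in $s$.

Fix a small $\delta>0$ and write $c=c_1$, $\tau=\tau_1$. We construct two independent events by exponential tilting.

*The episode errors.* Define

$$\Gamma(u)=\sum_{\text{episode}}\{c^2-(\epsilon_i-u)^2\}_+.$$

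Temporarily give these errors the density $\min\{\phi,\phi(c)\}/(1-\tau)$, and let $\mu s$ be the resulting mean of $\Gamma(0)$. The density is maximal on $[-c,c]$, so every $\Gamma(u)$ has mean at most $\mu s$. By (9), with probability tending to one,

$$\sup_u\Gamma(u)\le(\mu+\delta)s,\qquad\Gamma(0)\ge\mu s-s^{2/3},\qquad\max_{\text{episode}}|\epsilon_i|\le s.$$

Call this event $E_1$. The likelihood ratio of the normal law to the temporary one is $(1-\tau)^se^{\Gamma(0)/2}$. Under the normal law, therefore,

$$P(E_1)\ge\exp\{-\theta_1s+\mu s/2-o(s)\}.$$

*The bulk errors.* Define $d>0$ by $\tau d^2=\mu+2\delta$, and put $b^*=d\sqrt s\,v$. Tilt the density of the $i$th bulk error by $\exp\{x_i'b^*\psi_c(\epsilon_i)\}$. Since $\max_i|x_i'b^*|\to0$, the total log normalizing constant is $\tau d^2s/2+o(s)$.

Let $\xi(c)$ and $\xi(c_2)$ be the sums of Lemma 2, taken over the bulk. Because $E\psi_c\psi_{c_2}=\tau$, under the tilted law both have mean $\tau b^*+o(\sqrt s)$ and bounded variance. So, for a suitable remainder sequence, the event

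$$E_2:\qquad\xi(c)=\tau b^*+o(\sqrt s),\quad\xi(c_2)=\tau b^*+o(\sqrt s)$$

has tilted probability tending to one. Changing back gives $P(E_2)\ge\exp\{-\tau d^2s/2-o(s)\}$. The terms in $\mu$ cancel:

$$P(E_1\cap E_2)\ge\exp\{-(\theta_1+\delta+o(1))s\}. \tag{11}$$

*LTS discards the episode.* We may now remove events of probability $O(e^{-(\theta_1+1)s})$ without changing (11). First remove $\Omega^c$. By (6), Lemma 4(a), and (5) applied to the bulk, we may also assume $|b_0|\le K\sqrt s$ for a large constant $K\ge2d$.

Next apply Lemma 2 to the bulk, with $h=C/n$, $\omega\to0$, and $\lambda$ an arbitrarily large multiple of $\sqrt s$. For $|b|\le K\sqrt s$, and cutoffs within a given $o(1)$ of $c_1$ or $c_2$, we may assume that its two remainders are $o(\sqrt s)$ and $o(1)$.

Integrate the first expansion along the segment from $0$ to $b$, using $\rho_w'=2\psi_w$. With (6) and Lemma 1(a), this gives, uniformly for $|b|\le K\sqrt s$,

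$$q(b)-q(0)=\tau|b-b^*|^2-\tau|b^*|^2+\Gamma(0)-\Gamma(\ell v'b)+o(s). \tag{12}$$

Since $q(b_0)\le q(b^*)$, it follows that

$$\tau|b_0-b^*|^2\le\Gamma(\ell v'b_0)+o(s)\le(\mu+\delta+o(1))s.$$

But $\tau|b^*|^2=(\mu+2\delta)s$, so $v'b_0\ge a\sqrt s$. Then $\Gamma(\ell v'b_0)=0$, and the same inequality gives $b_0=b^*+o(\sqrt s)$.

*The episode never returns.* We first note that the cutoffs are stable, as in Johansen and Nielsen (2013). The function $V$ is increasing, with $V(c_2)=c_2$. The ratio $V(w)/w$ is strictly decreasing, because $\tau(w)/\{w^2p(w)\}$ is the second moment of the density proportional to $e^{-w^2z^2/2}$ on $[-1,1]$. So $V$ maps each small interval $[c_2-\eta,c_2+\eta]$ into its interior. Choose $\eta_n\to0$ so slowly that the margin exceeds the remainders in Lemma 1(b) and (c).

We show by induction that, for all $j\ge1$,

$$|b_{j-1}|\le K\sqrt s,\qquad v'b_{j-1}\ge\tau d\sqrt s/2,\qquad|w_j-c_2|\le\eta_n.$$

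This holds for $j=1$. If it holds for $j$, the episode residuals exceed $\ell\tau d\sqrt s/2-s>\bar w$ in absolute value, so $S_j$ lies in the bulk. By (8) and Lemma 2,

$$b_j=(\tau/p_2)\,b^*+(1-\tau_2/p_2)\,b_{j-1}+o(\sqrt s),$$

with a remainder that is uniform in $j$. As $\tau<\tau_2<p_2<1$ and $K\ge2d$, the first two inequalities hold for $b_j$. Lemma 1(c) gives the third.

So, on an event satisfying (11), every iterate has $b_j'X'Xb_j\ge s\ell^2(v'b_j)^2\ge aL$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

*Proposition 1.* Now $s$ is fixed and $\ell\to\infty$. As above, $b_0=O_p(1)$. Equation (12) holds on bounded sets, with $b^*=\xi(c)/\tau$ and remainder $o_p(1)$. Since $0\le\Gamma\le sc^2$, we get $\tau|b_0-b^*|^2\le sc^2+o_p(1)$.

The variable $\tau(v'b^*)^2$ is asymptotically $\chi_1^2$. When it exceeds $sc^2+\delta$, $v'b_0$ is bounded away from zero, apart from an event of vanishing probability. The episode is then rejected, and $b_0=b^*+o_p(1)$. As long as it remains rejected, Lemma 2 gives $b_j=\sum_{\text{bulk}}x_i\psi^{(j)}(\epsilon_i)+o_p(1)$. The component of this sum along $v$ has a non-degenerate normal limit. Hence $\ell|v'b_j|\to\infty$ in probability, and the episode is rejected at the next step too. Let $\delta\to0$. ∎

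### A.4 Proof of Theorem 2

Take any sequence of designs in $\mathcal D(n,s,L)$, normalized so that $X'X=I_k$. Then $|x_i|^2\le1/s$.

Since $\tau(w)/p(w)<w^2/3$, we have $w_{j+1}^2\ge3\,\mathrm{RSS}(S_j)/|S_j|$. So each step drops at most a third of the current subsample, and $|S_j|\ge\gamma n$ for $j\le m$. Consequently

$$|b_m|^2\le LT,\qquad\text{where }T=|X_{S_m}b_m|^2\le\sum_i\epsilon_i^2. \tag{13}$$

**Lemma 5.** *Let $1\le R\le\nu$. Outside an event of probability at most $Ce^{-aR}$, we have $w_0=c_1+o(1)$ and*

$$N(b_j)+|X_{S_j}b_j|^2\le CR\qquad(0\le j\le m),$$

$$|X_{S_j}b_{j-1}|^2\le CR,\qquad w_j=c_2+o(1)\qquad(1\le j\le m).$$

*All moments of $T$ are bounded.*

*Proof.* Work on $\Omega$, and use Lemma 4 at finitely many multiples of $R$. By (6) and Lemma 4(a), $N(b_0)\le CR$. Lemmas 1 and 4(b) then give the claims for $w_0$, $w_1$ and $X_{S_0}b_0$.

Suppose $N(b_{j-1})\le CR$ and $w_j=c_2+o(1)$. Lemma 4(b) bounds $|X_{S_j}b_{j-1}|^2$. As $b_j$ is OLS on $S_j$,

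$$Q_{w_j}(b_j)+|X_{S_j}(b_j-b_{j-1})|^2\le Q_{w_j}(b_{j-1})\le Q_{w_j}(0)+CR.$$

Lemma 4(a) with $c=c_2$ now gives $N(b_j)\le CR$. By Lemma 4(b), $Q_{w_j}(b_j)\ge Q_{w_j}(0)-CR$, and so $|X_{S_j}(b_j-b_{j-1})|^2\le CR$. This bounds $|X_{S_j}b_j|^2$, and Lemma 1(c) gives $w_{j+1}=c_2+o(1)$.

The moment bound follows from these tail bounds, (13) and $\nu\ge\sqrt n$. ∎

**Lemma 6.** *Let $m\le1$ or $k=2$. For each $\theta'<\theta_1$ there is $g>0$ such that*

$$P\{\lambda_{\min}(G_m)<g\}=O(e^{-\theta's}).$$

*For other $m$ and $k$ this holds for some $\theta'>0$.*

*Proof.* *The case $m\le1$.* Take $c=c_1$ and a small $\delta$. By Lemma 3, choose $t$ and $U\ge1$ such that $-\log\kappa(u)\ge\theta_1-\delta$ for $|u|\ge U$. For $|u|<U$ we have $-\log\kappa(u)\ge au^2/U^2$. Always $s(x_i'b)^2\le|b|^2$. So if $M$ is large and $|b|^2\ge Ms$, then for every $i$

$$-\log\kappa(x_i'b)\ge(\theta_1-\delta)\,s\,(x_i'b)^2/|b|^2.$$

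Summing gives $\Lambda(b)\ge R$, where $R=(\theta_1-\delta)s$. By (6) and Lemma 4(a), outside an event of probability $O(e^{-(1-3\delta)R})$,

$$q(b)>q(0)+\delta R\quad\text{whenever }|b|^2\ge Ms.$$

In particular $|b_0|^2<Ms$. For any unit vector $v$, insert $b=b_0+2(Ms)^{1/2}v$ here and in (7). This yields

$$v'G_0v\ge\delta(\theta_1-\delta)/(4M).$$

On the same event $w_0<w_1$ by Lemma 1, so $S_1\supseteq S_0$ and $G_1\ge G_0$.

*General $m$ and $k$.* Apply Lemma 5 with $R$ a small multiple of $s$. By (5), outside an event of probability $O(e^{-as})$, all $|x_i'b_j|$ are at most $(c_2-c_1)/3$. Then $S_m\supseteq S_0$, and the bound for $G_0$ applies.

*The case $k=2$.* It suffices to show, for $1\le j<m$, that $\lambda_{\min}(G_j)\ge g$ implies $\lambda_{\min}(G_{j+1})\ge g'$, where $g'>0$ depends on $g$. Events of probability $O(e^{-\theta_1s})$ may be ignored.

Write $x_i'=(n^{-1/2},z_i)$, with $\sum z_i=0$, $\sum z_i^2=1$ and $z_i^2\le1/s$. Lemma 5, with $R$ a large multiple of $s$, gives $|b_{j-1}|,|b_j|\le B\sqrt s$, with $B$ depending on $g$. The intercept therefore contributes $o(1)$ to every residual. Fix a small $d_0>0$, then a sufficiently small $\zeta>0$, and put

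$$D=\{i:|z_i|>\zeta/\sqrt s\},\qquad d^2=\sum_{i\notin D}z_i^2.$$

Note that $|D|\le s/\zeta^2=o(n)$.

First suppose $d\ge d_0$. If $\zeta B\le c_2/3$, then $S_{j+1}$ includes every $i\notin D$ with $|\epsilon_i|\le c_2/2$. The moment matrix of these rows has mean $p(c_2/2)\,\mathrm{diag}(1,d^2)+o(1)$. By Hoeffding's inequality, its smallest eigenvalue exceeds $p(c_2/2)d_0^2/2$, except with probability $C\exp(-ad_0^4s/\zeta^2)$. For small $\zeta$ that probability may be ignored.

Now suppose $d<d_0$. Write $r_i=r_i(b_j)$ and $\Delta=b_j-b_{j-1}$. The normal equation $\sum_{S_j}z_ir_i=0$ gives

$$\sum_{S_j\cap D}z_ir_i=-\sum_{i\notin D}z_i\psi_{w_j}(r_i(b_{j-1}))+\sum_{S_j\setminus D}z_ix_i'\Delta.$$

Apply (9) to the centred first sum on the right. Apply Cauchy–Schwarz to its mean, using $|E\psi_w(\epsilon-u)|\le C|u|$, and to the last sum. The result is

$$\Big|\sum_{S_j\cap D}z_ir_i\Big|\le C_Bd_0\sqrt s, \tag{14}$$

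where $C_B$ depends on neither $d_0$ nor $\zeta$.

Fix $0<\eta\le1$. Split $S_j\cap D$ into $A$, where $|r_i|\le c_2+\eta$, and the remainder $A'$. If $i\in S_j$ and $z_ir_i\Delta_2\ge0$, then

$$|r_i|\le|r_i+z_i\Delta_2|=|r_i(b_{j-1})|+o(1)\le c_2+o(1).$$

So $z_ir_i\Delta_2<0$ on $A'$, and the terms $z_ir_i$ there have a common sign. Hence

$$\Big|\sum_{A'}z_ir_i\Big|\ge c_2\sqrt s\sum_{A'}z_i^2\ge c_2\sqrt s\,\big(g-d_0^2-|A|/s\big),\qquad\Big|\sum_Az_ir_i\Big|\le\bar w|A|/\sqrt s.$$

For small $d_0$, (14) then forces $|A|\ge a_1s$, where $a_1=c_2g/(4\bar w)$.

A member of $A$ is missing from $S_{j+1}$ only if $||r_i|-c_2|\le\eta$. Cover the ball $|b|\le B\sqrt s$ by $C_B\eta^{-2}$ balls of radius $\eta\sqrt s$. Within each, a residual differs by at most $\eta$ from its value at the centre. The probability that, for some such $b$, at least $a_1s/2$ members of $D$ have $||r_i(b)|-c_2|\le\eta$ is thus at most

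$$C_B\eta^{-2}\,2^{s/\zeta^2}(4\eta)^{a_1s/2}.$$

For small $\eta$ this may be ignored. Therefore $\sum_{S_{j+1}\cap D}z_i^2\ge a_1\zeta^2/2$. Also $|S_{j+1}|\ge n/3$ by Lemma 1(a). For a unit vector $v$, it follows that

$$|X_{S_{j+1}}v|\ge\max\big\{|v_1|/\sqrt3-|v_2|,\ \ |v_2|\,\zeta(a_1/2)^{1/2}-o(1)\big\}.$$

The first term is bounded away from zero when $|v_2|\le1/4$, and the second otherwise. ∎

*Completing the proof.* Lemma 5 and (5) give $b_j=O_p(1)$. Then (8) and Lemma 2, with $h=1/s$, give

$$\tau_1b_0=\xi(c_1)+o_p(1),\qquad p_2b_j=\xi(c_2)+(p_2-\tau_2)b_{j-1}+o_p(1).$$

By (1), $b_m=\sum_ix_i\psi^{(m)}(\epsilon_i)+o_p(1)$. This is asymptotically $N_k[0,I_k/e_m]$ by Lindeberg's theorem.

Let $\mathcal G=\{\lambda_{\min}(G_m)\ge g\}$. On $\mathcal G$ we have $|b_m|^2\le T/g$, which is uniformly integrable. So $E(|b_m|^2;\mathcal G)\to k/e_m$. By (13), Hölder's inequality and Lemmas 5 and 6, for any $\delta>0$,

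$$E(|b_m|^2;\mathcal G^c)\le CL\,P(\mathcal G^c)^{1-\delta}\le CL\,e^{-(1-\delta)\theta's}.$$

This proves (a), the upper bound in (b), and the last statement of the theorem. Theorem 1 is the lower bound in (b). ∎

### A.5 Proof of Theorem 3

PLTS minimizes

$$q^*(b)=\min_{|S|\ge H}\Big\{\sum_Sr_i(b)^2+w_1^2(n-|S|)\Big\}.$$

On $\Omega$ we have $w_1=c_2+o(1)$. This holds even when the LTS coefficients are far from the truth, because Lemma 1(b) makes no assumption on $b_0$.

Always $q^*(b)\ge Q_{w_1}(b)$. On $\Omega$ there is equality whenever $N(b)=O(\nu)$, by Lemma 1(a) and $p_2>p_1$. So the left inequality in (6) holds for $q^*$ with cutoff $w_1$, and the right one holds for all such $b$. Inequality (7) holds with the PLTS estimate and subsample.

If $N(b)=O(\nu)$ at the minimizer, the size constraint is slack. No absolute residual can then equal $w_1$, since moving that observation into or out of $S$ and refitting would lower the criterion. So the selected subsample is $\{i:|r_i|\le w_1\}$, and the first equation in (8) holds with cutoff $w_1$.

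These properties and $|S|\ge H$ are all that was used about LTS in §A.3 and §A.4. The arguments there for $m=0$ therefore apply with $c_2,\tau_2,\theta_2$ in place of $c_1,\tau_1,\theta_1$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 170–176.

Coakley, C. W., Mili, L. and Cheniae, M. G. (1994). Effect of leverage on the finite sample efficiencies of high breakdown estimators. *Statistics & Probability Letters*, 19, 399–408.

Davies, P. L. (1993). Aspects of robust linear regression. *Annals of Statistics*, 21, 1843–1899.

Doornik, J. A. (2011). Robust estimation using least trimmed squares. Working paper, University of Oxford.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

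He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Annals of Statistics*, 20, 2161–2167.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Johansen, S. and Nielsen, B. (2009). An analysis of the indicator saturation estimator as a robust regression estimator. In Castle, J. L. and Shephard, N. (eds.), *The Methodology and Practice of Econometrics*, 1–36. Oxford: Oxford University Press.

Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics*, 1, 53–70.

Maronna, R. A. and Yohai, V. J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. *Computational Statistics & Data Analysis*, 83, 262–274.

Meng, X., Gómez, A. and Mazumder, R. (2026). Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

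Morgenthaler, S. (1991). A note on efficient regression estimators with positive breakdown point. *Statistics & Probability Letters*, 11, 469–472.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. Hayward: Institute of Mathematical Statistics.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79, 871–880.

Stefanski, L. A. (1991). A note on high-breakdown estimators. *Statistics & Probability Letters*, 11, 353–358.

Víšek, J. Á. (2006). The least trimmed squares. Part III: Asymptotic normality. *Kybernetika*, 42, 203–224.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics*, 15, 642–656.

Zioutas, G. and Avramidis, A. (2005). Deleting outliers in robust regression with mixed integer programming. *Acta Mathematicae Applicatae Sinica*, 21, 323–334.

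Zuo, Y. (2022). Asymptotics for the least trimmed squares estimator. arXiv:2210.06460.
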